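\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\PD}{{\rm PD}}
\newcommand{\vv}[1]{{\boldsymbol #1}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[A short proof of the paintbox theorem]{A one-integral proof of the
paintbox theorem for sub-Fr\'echet hitting partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stoev and Wang showed that the hitting partition of a sub-Fr\'echet
max-infinitely-divisible vector is a paintbox partition, with the normalized
jumps of a subordinator as weights. We deduce this from the identity
$\int_0^1u^{1/p-1}\,du=p$. The proof uses neither max-stability nor a separate
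treatment of ties. It applies to any nonnegative weights that have a finite
positive sum and are independent of the Fr\'echet marks. It simplifies the
original proof, but it is a form of the classical argument for competing
exponential clocks and does not improve on that argument. For stable and gamma
subordinators we also recover the $\PD(\alpha,0)$ and $\PD(0,\theta)$ laws
directly.
\end{abstract}

\maketitle

\section{Introduction}

A max-infinitely-divisible (max-i.d.) vector is the coordinatewise maximum of
the points of a Poisson process. Its \emph{hitting partition} groups together
the coordinates whose maxima come from the same point. Such partitions govern
the conditional laws of max-stable and max-i.d.\ fields \cite{WS,DE}, and the
probability of a single block is the concurrence probability of \cite{DRS}.

Stoev and Wang \cite{SW} studied the \emph{sub-Fr\'echet} vectors
\begin{equation}\label{eq:zeta}
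 \zeta_k:=\sup_{\ell\in\N}J_\ell Y_{\ell,k},\qquad k\in[n]:=\{1,\dots,n\}.
\end{equation}
Here $\vv J=\{J_\ell\}_{\ell\in\N}$ lists the points of a Poisson process on
$(0,\infty)$ whose intensity $\nu$ satisfies
\begin{equation}\label{eq:nu}
 \nu((0,\infty))=\infty,\qquad \int_0^\infty(1\wedge x)\,\nu(dx)<\infty.
\end{equation}
The marks $Y_{\ell,k}$ are independent of each other and of $\vv J$, and are
$1$-Fr\'echet with scales $\sigma_k\in(0,\infty)$:
\begin{equation}\label{eq:marks}
 \Prob(Y_{\ell,k}\le y)=e^{-\sigma_k/y},\qquad y>0.
\end{equation}
The main theorem of \cite{SW} says that the hitting partition $\Pi_n$ of
\eqref{eq:zeta} is exchangeable, and is distributed as the partition obtained
by sampling from the weights $J_\ell/\sum_mJ_m$.

Two choices of $\nu$ lead to Poisson--Dirichlet partitions. Write
$(a)_m:=a(a+1)\cdots(a+m-1)$, with $(a)_0:=1$. For $0\le\alpha<1$ and
$\theta>-\alpha$, the law $\PD(\alpha,\theta)$ gives each partition of $[n]$
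with block sizes $n_1,\dots,n_r$ the probability
\begin{equation}\label{eq:PD}
 p_{\alpha,\theta}(n_1,\dots,n_r)
 :=\frac{\prod_{i=1}^{r-1}(\theta+i\alpha)}{(\theta+1)_{n-1}}
   \prod_{j=1}^r(1-\alpha)_{n_j-1};
\end{equation}
see \cite[Chapter 3]{P06}.

\begin{Prop}[Stoev and Wang]\label{prop:PD}
The hitting partition of the sub-Fr\'echet vector \eqref{eq:zeta} has law
\begin{enumerate}[(i)]
\item $\PD(\alpha,0)$, if $\nu(dx)=\alpha x^{-\alpha-1}dx$ with $0<\alpha<1$;
\item $\PD(0,\theta)$, if $\nu(dx)=\theta x^{-1}e^{-x}dx$ with $\theta>0$.
\end{enumerate}
\end{Prop}

Our purpose is to simplify the proof of the main theorem, restated below as
Theorem~\ref{thm:main}. The argument in \cite{SW} conditions on $\vv J$ and
rests on three auxiliary facts. Ties have probability zero. A countable maximum
of weighted independent Fr\'echet variables is again Fr\'echet. Finally,
$\Prob(aY>bY')=a/(a+b)$ for i.i.d.\ $1$-Fr\'echet variables $Y,Y'$ and $a,b>0$.
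We keep the conditioning and use none of these facts. Once the marks are
transformed into uniform variables, the probability that a given index beats
all others is the integral of a power. These probabilities add up to one, so
the maximizer exists and is unique.

The ideas involved are classical. Given $\vv J$, the variables
$1/(J_\ell Y_{\ell,k})$ are independent exponential clocks, and the question is
which one rings first. The closest earlier work is Norris
\cite[Theorem 2.3.3]{N}, who answers it for countably many clocks with one
integral, and also obtains uniqueness from the total mass. The same fact is
known as the Gumbel-max trick; see \cite[Lemma 6]{M} and
\cite[Proposition 2]{S} for finitely many clocks, and \cite[Lemma 5.2]{CHHB}
for countably many. Comparing powers of uniform variables is the device of
Efraimidis and Spirakis \cite{ES}.

The gain is therefore limited. The proof below is simpler than the one in
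\cite{SW}, which is the only written proof of the theorem for hitting
partitions that we know. If Norris's argument, applied conditionally on
$\vv J$, is counted as a known proof, then ours matches it but does not beat
it: the two integrals differ by a change of variables. We have not found a
proof simpler than both.

Section~\ref{sec:main} contains the theorem and its proof, which invokes none
of the results just cited. Section~\ref{sec:law} truncates the same integral to
find the joint law of the partition and the maxima, and then proves
Proposition~\ref{prop:PD}.

\section{The paintbox representation of the hitting partition}\label{sec:main}

In this section $\vv J$ may be any random sequence of nonnegative numbers,
independent of the marks, such that
\begin{equation}\label{eq:sum}
 0<J_*:=\sum_{\ell=1}^\infty J_\ell<\infty\quad\text{almost surely.}
\end{equation}
This includes the Poisson case: the first condition in \eqref{eq:nu} gives
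infinitely many points, and the second makes their sum finite. Put
\[
 P_\ell:=J_\ell/J_*,\qquad \ell\in\N .
\]

\begin{Def}
Suppose that for each $k\in[n]$ the supremum in \eqref{eq:zeta} is attained at
exactly one index $\ell^*(k)$. The \emph{hitting partition} $\Pi_n$ of $[n]$
places $i$ and $j$ in the same block when $\ell^*(i)=\ell^*(j)$.
\end{Def}

To form the \emph{paintbox partition} with random weights $\{P_\ell\}$, draw
labels $X_1,\dots,X_n$ that are conditionally i.i.d.\ with law $\{P_\ell\}$,
and place $i$ and $j$ together when $X_i=X_j$. The order in which the weights
are listed is irrelevant. They sum to one, so the weight $P_0$ that a general
paintbox reserves for singletons is zero. The labels are exchangeable, and
hence so is the partition.

\begin{Thm}\label{thm:main}
Let $n\in\N$. Let the marks be independent with laws \eqref{eq:marks}, and let
$\vv J$ be a nonnegative sequence, independent of them, that satisfies
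\eqref{eq:sum}. Then $\ell^*(1),\dots,\ell^*(n)$ are almost surely well
defined, and given $\vv J$ they are i.i.d.\ with law $\{P_\ell\}$. In
particular, $\Pi_n$ is exchangeable, and is a paintbox partition with weights
$\{P_\ell\}_{\ell\in\N}$ and $P_0=0$.
\end{Thm}

\begin{proof}
Condition on $\vv J$ and fix $k$. The variables
$U_\ell:=e^{-\sigma_k/Y_{\ell,k}}$ are independent and uniform on $(0,1)$. If
$J_\ell>0$, then
\[
 A_\ell:=\{J_mY_{m,k}<J_\ell Y_{\ell,k}\text{ for all }m\ne\ell\}
 =\{U_m<U_\ell^{J_m/J_\ell}\text{ for all }m\ne\ell\},
\]
and integrating over the value $u$ of $U_\ell$ gives
\begin{equation}\label{eq:key}
 \Prob(A_\ell\mid\vv J)=\int_0^1\prod_{m\ne\ell}u^{J_m/J_\ell}\,du
 =\int_0^1u^{1/P_\ell-1}\,du=P_\ell .
\end{equation}
These events are disjoint and their probabilities sum to one. So almost surely
exactly one of them occurs, which means that $\ell^*(k)$ is well defined and
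has law $\{P_\ell\}$. Different values of $k$ involve disjoint sets of marks,
so the labels $\ell^*(k)$ are conditionally independent.
\end{proof}

\begin{Rem}
The proof is unchanged if $k$ ranges over $\N$. It then yields a paintbox
partition of $\N$.
\end{Rem}

\section{The joint distribution of the partition and the maxima}\label{sec:law}

Nothing in this section is needed for Theorem~\ref{thm:main}. We show that the
integral \eqref{eq:key} also gives the distributional formulae of \cite{SW}.
For $\vv x\in(0,\infty]^n$ write $s=s(\vv x):=\sum_{k=1}^n\sigma_k/x_k$, and
read $\vv\zeta\le\vv x$ coordinatewise.

\begin{Prop}\label{prop:joint}
Under the assumptions of Theorem~\ref{thm:main}, for all
$\ell_1,\dots,\ell_n\in\N$ and $\vv x\in(0,\infty]^n$,
\begin{equation}\label{eq:joint}
 \Prob\bigl(\ell^*(k)=\ell_k\text{ for all }k,\ \vv\zeta\le\vv x\mid\vv J\bigr)
 =e^{-sJ_*}\prod_{k=1}^nP_{\ell_k}.
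\end{equation}
Consequently $\vv\zeta/J_*$ has the law of $(Y_{1,1},\dots,Y_{1,n})$ and is
independent of $(\vv J,\Pi_n)$.
\end{Prop}

\begin{proof}
Both sides vanish if some $J_{\ell_k}$ is zero. Otherwise fix $k$ and let
$\ell=\ell_k$. On $A_\ell$, the inequality $\zeta_k\le x_k$ says that
$U_\ell\le e^{-\sigma_kJ_\ell/x_k}$. With this upper limit, the integral in
\eqref{eq:key} equals $P_\ell\,e^{-\sigma_kJ_*/x_k}$. Multiplying over $k$
gives \eqref{eq:joint}. For the last assertion take $x_k=J_*y_k$, which turns
$e^{-sJ_*}$ into $\prod_ke^{-\sigma_k/y_k}$.
\end{proof}

From now on $\vv J$ is Poisson with intensity $\nu$ satisfying \eqref{eq:nu}.
For $t>0$ and $m\in\N$, set
\[
 g(t):=\int_0^\infty(1-e^{-tx})\,\nu(dx),\qquad
 \kappa_m(t):=\int_0^\infty x^me^{-tx}\,\nu(dx).
\]
We use two standard facts about the Poisson process
$\eta=\sum_\ell\delta_{J_\ell}$; see \cite[Chapters 3 and 4]{LP}. The first is
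$\E e^{-tJ_*}=e^{-g(t)}$. With \eqref{eq:joint}, it shows that
$\Prob(\vv\zeta\le\vv x)=e^{-g(s)}$ for $\vv x\in(0,\infty)^n$. The second is
the multivariate Mecke equation: for measurable $f\ge0$,
\[
 \E\sum_{\ell_1,\dots,\ell_r\text{ distinct}}f(J_{\ell_1},\dots,J_{\ell_r},\eta)
 =\int\E f\Bigl(z_1,\dots,z_r,\eta+\sum_{j=1}^r\delta_{z_j}\Bigr)
   \,\nu^{\otimes r}(d\vv z).
\]
Together they give, for $t>0$ and $n_1,\dots,n_r\in\N$,
\begin{equation}\label{eq:mecke}
 \E\Bigl[e^{-tJ_*}\sum_{\ell_1,\dots,\ell_r\text{ distinct}}\
   \prod_{j=1}^rJ_{\ell_j}^{n_j}\Bigr]
 =e^{-g(t)}\prod_{j=1}^r\kappa_{n_j}(t).
\end{equation}

The case $s=0$ of the next formula, and its method of proof, are those of
Pitman \cite[Corollary 6]{P03}.

\begin{Prop}\label{prop:eppf}
Let $\vv J$ be Poisson with intensity satisfying \eqref{eq:nu}. For every
partition $\pi$ of $[n]$ with block sizes $n_1,\dots,n_r$ and every
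$\vv x\in(0,\infty]^n$,
\begin{equation}\label{eq:eppf}
 \Prob(\Pi_n=\pi,\ \vv\zeta\le\vv x)
 =\int_0^\infty\frac{t^{n-1}}{(n-1)!}\,e^{-g(s+t)}
   \prod_{j=1}^r\kappa_{n_j}(s+t)\,dt .
\end{equation}
\end{Prop}

\begin{proof}
Sum \eqref{eq:joint} over all assignments of distinct labels to the blocks of
$\pi$. This shows that the left side of \eqref{eq:eppf} equals
\[
 \E\Bigl[e^{-sJ_*}J_*^{-n}\sum_{\ell_1,\dots,\ell_r\text{ distinct}}\
   \prod_{j=1}^rJ_{\ell_j}^{n_j}\Bigr].
\]
Insert $J_*^{-n}=\int_0^\infty t^{n-1}e^{-tJ_*}\,dt/(n-1)!$, and apply
Tonelli's theorem and \eqref{eq:mecke}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:PD}]
(i) Put $c:=\Gamma(1-\alpha)$. Then $g(t)=ct^\alpha$ and
$\kappa_m(t)=\alpha c\,(1-\alpha)_{m-1}t^{\alpha-m}$. At $s=0$, formula
\eqref{eq:eppf} becomes
\[
 \Prob(\Pi_n=\pi)=\frac{(\alpha c)^r}{(n-1)!}\prod_{j=1}^r(1-\alpha)_{n_j-1}
 \int_0^\infty t^{r\alpha-1}e^{-ct^\alpha}\,dt .
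\]
The integral is $(r-1)!/(\alpha c^r)$, so the right side is
$p_{\alpha,0}(n_1,\dots,n_r)$.

(ii) Now $g(t)=\theta\log(1+t)$ and $\kappa_m(t)=\theta\,(m-1)!\,(1+t)^{-m}$.
Formula \eqref{eq:eppf} becomes
\[
 \Prob(\Pi_n=\pi,\ \vv\zeta\le\vv x)
 =\frac{\theta^r}{(n-1)!}\prod_{j=1}^r(n_j-1)!
 \int_0^\infty\frac{t^{n-1}\,dt}{(1+s+t)^{n+\theta}} .
\]
The integral is $(1+s)^{-\theta}(n-1)!/(\theta)_n$, so the right side is
$(1+s)^{-\theta}p_{0,\theta}(n_1,\dots,n_r)$. Take $s=0$.
\end{proof}

\begin{Rem}
In case (i), $\Prob(\vv\zeta\le\vv x)=e^{-cs^\alpha}$, which is the logistic
model up to a change of margins. Taking $r=1$ gives its concurrence probability
$(1-\alpha)_{n-1}/(n-1)!$, found in \cite{DRS}. In case (ii), the product form
obtained above shows that $\Pi_n$ and $\vv\zeta$ are independent.
\end{Rem}

\end{document}
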